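# Convergence and failure of the multiharmonic method for nonlinear time-periodic parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the multiharmonic discretization of time-periodic optimal control problems with a nonlinear state equation, a possibly vanishing conductivity and pointwise control constraints. The energy is strongly convex, the constraints are convex and admit the zero control, and both are independent of time. An exponent $\theta\in[0,1]$ measures the coupling between the control and the conductor. For targets with $\theta/2$ time derivatives, $N$ harmonics give the global optimal value with error $O(N^{-\theta})$ if $\theta<1$, and $O(N^{-1}\ln^2N)$ if $\theta=1$. No differentiability, Lipschitz bound or second-order condition is needed. In the abstract class considered, these orders are optimal up to the logarithm. A control inside the conductor gives $\theta=1$, and a coil in the air around a nonlinear Lipschitz conductor gives $\theta=1/2$. If neither the control region nor the nonlinear material conducts, the discrete optimal values can stay a fixed distance below the true one.

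## 1. Introduction

We consider the problem

$$
\min_{y,u}\ \frac1T\int_0^T\Big[\frac12\int_{\Omega_1}|Dy-y_d|^2\,dx+\frac\lambda2\int_{\Omega_2}u^2\,dx\Big]dt \tag{1}
$$

subject to

$$
\begin{cases}
\sigma\,\partial_ty-\nabla\cdot(\nu(x,|\nabla y|)\nabla y)=\chi_{\Omega_2}u&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y(\cdot,T)&\text{in }\Omega,\\
\underline u(x)\le u(x,t)\le\overline u(x)&\text{in }\Omega_2\times(0,T).
\end{cases}\tag{2}
$$

The observation set $\Omega_1$ and the control set $\Omega_2$ are measurable subsets of a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. We assume $D\in\{\mathrm{Id},\nabla\}$, $\lambda>0$, $0\le\sigma\in L^\infty(\Omega)$ and $\underline u\le0\le\overline u$, where infinite bounds are allowed. The reluctivity $\nu$ is measurable in $x$, and

$$
s\mapsto(\nu(x,s)-1)s\quad\text{is nonnegative and nondecreasing on }[0,\infty). \tag{3}
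$$

This is strong monotonicity of the material law, with the constant scaled to one.

The multiharmonic, or harmonic balance, method seeks $y$ and $u$ as trigonometric polynomials of degree $N$ with base frequency $\omega=2\pi/T$. Kollmann and Kolmbauer [8] construct preconditioners for the case where the state equation is linear and the bounds act on individual Fourier coefficients. The modes then decouple. They leave open nonlinear reluctivities, pointwise control bounds and state constraints, all of which couple the modes. For the coupled problem one first has to know whether the method converges, and how many harmonics it needs.

The truncation error is analyzed in [10] for the linear unconstrained control problem, and in [1] for the nonlinear eddy current equation without optimization. Convergence theories for harmonic balance such as [15, 16] concern isolated solutions of smooth equations. For other discretizations of nonconvex control problems, rates are typically derived from second-order or growth conditions, see [12]. Three features of (1)–(2) put it outside these results:

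1) The reduced problem is nonconvex, and the control-to-state map need not be differentiable.
2) The slope of the material law can be very large, so it should not enter the constants.
3) Where $\sigma$ vanishes, the state equation does not smooth in time.

Let $j_\infty$ be the infimum of (1)–(2), and let $j_N$ be its multiharmonic counterpart. For targets of class $H^{1/2}$ or of bounded variation in time, we prove the following.

| Configuration | Result |
|---|---|
| $\sigma\ge\sigma_0>0$ on $\Omega_2$ | $j_N-j_\infty=O(N^{-1}\ln^2N)$ |
| Lipschitz conductor with $\sigma\ge\sigma_0>0$, surrounded by air of constant reluctivity; any $\Omega_2$ | $j_N-j_\infty=O(N^{-1/2})$ |
| $\sigma=0$ on $\Omega_2$ and in the nonlinear material | $\sup_{N\ge1}j_N<j_\infty$ is possible |

The two rates are uniform over all laws satisfying (3) and all admissible bounds. For large $N$, they also bound the loss incurred when a discrete optimal control is applied to the true equation. Both follow from Theorem 1, which is explicit in all parameters and also covers the control of variational inequalities. Theorem 2 gives a lower bound in the same abstract class, which matches up to the logarithm. To our knowledge, these are the first convergence rates for multiharmonic optimal control with a nonlinear material law.

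The proof uses only averages of time translates as test functions, because averaging cannot increase a convex energy. This principle also underlies the Zames–Falb multipliers [17], and our comparison lemma is related to Kuznetsov's doubling of variables [9]. Rulla [13] and Savaré [14] obtained error and time regularity estimates for initial value problems without a Lipschitz constant. We add two steps. A skewed average with zero first moment recovers the parabolic smoothing at every truncation level. A comparison of a nearly optimal control with its own averages then gives its time regularity, without an adjoint equation.

Section 2 introduces the abstract problem, and Section 3 contains the error analysis. Section 4 applies it to (1)–(2) and treats state constraints for linear equations. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. The model problem

### 2.1. Abstract setting

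We rescale time so that the period is $2\pi$. For a separable real Hilbert space $X$, let $L^2(X)$ be the space of periodic functions with

$$
\|w\|^2=\frac1{2\pi}\int_0^{2\pi}\|w(t)\|^2dt=\sum_{k\in\mathbb Z}\|\hat w_k\|^2<\infty .
$$

Inner products $(\cdot,\cdot)$ and dualities $\langle\cdot,\cdot\rangle$ of time-dependent functions are also time averages. Let $\mathcal T_L(X)$ denote the trigonometric polynomials of degree at most $L$, and put $\mathcal T_\infty(X)=L^2(X)$. We call $L\in\{1,2,\dots,\infty\}$ the *level*.

Let $V,U,Z$ be such Hilbert spaces. The data are:

- a bounded, symmetric, nonnegative operator $M:V\to V^*$, with $|v|_M^2=\langle Mv,v\rangle$;
- a convex, lower semicontinuous function $\psi:V\to[0,\infty]$ with $\psi(0)=0$;
- bounded linear operators $B:U\to V^*$, $C:V\to Z$ and $F:U\to Z$;
- a closed convex set $U_{ad}\subset U$ containing $0$, a target $y_d\in L^2(Z)$, and $\lambda>0$.

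The state equation is

$$
My'+\partial\big(\tfrac12\|\cdot\|^2+\psi\big)(y)\ni Bu .
$$

Problem (1)–(2) corresponds to $V=H^1_0(\Omega)$ with $\|v\|=\|\nabla v\|_{L^2}$, $U=L^2(\Omega_2)$, and

$$
M=\omega\sigma,\qquad Bu=\chi_{\Omega_2}u,\qquad Cv=Dv|_{\Omega_1},\qquad F=0,
$$

$$
\psi(v)=\int_\Omega\int_0^{|\nabla v|}(\nu(x,s)-1)s\,ds\,dx .
$$

We measure the coupling between control and conductor by numbers $\theta\in[0,1]$ and $\gamma\ge0$ such that

$$
\|B^*v\|\le\gamma\,|v|_M^{\theta}\,\|v\|^{1-\theta}\qquad\text{for all }v\in V. \tag{4}
$$

For $\theta=0$ this always holds, with $\gamma=\|B\|$.

### 2.2. Multiharmonic discretization

Let $\Psi(y)$ be the time average of $\psi(y(t))$. We use the weak formulation of evolution inequalities, cf. [2]. A *state of level $L$* for $f\in L^2(V^*)$ is a function $y\in\mathcal T_L(V)$ with $\Psi(y)<\infty$ and

$$
\langle Mv',y\rangle+(y,y-v)+\Psi(y)-\Psi(v)\le\langle f,y-v\rangle \tag{5}
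$$

for all trigonometric polynomials $v\in\mathcal T_L(V)$.

For finite $L$ we have $\langle Mv',y\rangle=\langle My',y-v\rangle$. Thus (5) is a variational inequality with a bounded coercive bilinear form and a proper, convex, lower semicontinuous functional. It has a unique solution $S_Lf$ [5, Chapter I, Theorem 4.1]. Testing two solutions with each other shows that $S_L$ is $1$-Lipschitz, and clearly $S_L0=0$. Proposition 1 below extends these facts to $L=\infty$.

If $\psi$ has a Lipschitz derivative, (5) is the usual harmonic balance system for finite $L$. In that case $S_\infty f$, being the strong limit of $S_Lf$, is the usual weak periodic solution.

Let $\mathcal U_L=\{u\in\mathcal T_L(U):u(t)\in U_{ad}\text{ a.e.}\}$, and define

$$
\mathcal J_L(u)=\frac12\|CS_LBu+Fu-y_d\|^2+\frac\lambda2\|u\|^2,\qquad j_L=\inf_{\mathcal U_L}\mathcal J_L. \tag{6}
$$

With $\rho=\|y_d\|$ we have $j_L\le\mathcal J_L(0)=\rho^2/2$.

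Time regularity is measured by

$$
\mathcal E_n(w)=\sum_k\min\{1,k^2/n^2\}\,\|\hat w_k\|^2,\qquad [w]_\theta^2=\sup_{n\ge1}n^\theta\mathcal E_n(w). \tag{7}
$$

For every $w\in L^2(X)$ we have $\mathcal E_n(w)\to0$. The seminorm $[w]_\theta$ is finite if $w$ is of class $H^{\theta/2}$ or of bounded variation in time.

## 3. Error analysis

If $\tilde y$ is an average of time translates of $y$ with respect to a probability measure, Jensen's inequality gives $\Psi(\tilde y)\le\Psi(y)$. Such averages also preserve the constraint $u(t)\in U_{ad}$. We use both facts repeatedly.

### 3.1. Symmetric averaging

The first lemma is classical and goes back to Fejér [4] and Egerváry and Szász [3].

**Lemma 1 (Positive kernels).** *For each $n\ge1$ there is an even, nonnegative trigonometric polynomial of degree $n$ and mean one whose Fourier coefficients satisfy $0\le\kappa_k\le1$ and*

$$
1-\kappa_k\le\min\Big\{1,\frac{\pi^2k^2}{2(n+2)^2}\Big\}\le5\min\Big\{1,\frac{k^2}{n^2}\Big\},\qquad
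1-\kappa_k^2\ge\frac34\min\Big\{1,\frac{k^2}{n^2}\Big\}. \tag{8}
$$

*Proof.* The maximum of $\sum_ja_ja_{j+1}$ over unit vectors in $\mathbb R^p$ is $\cos(\pi/(p+1))$, and it is attained at a positive vector. Take this vector for $p=n+1$, extend it by zero, and use the kernel $|\sum_ja_je^{ijt}|^2$. Then $\kappa_k=\sum_ja_ja_{j+k}\in[0,1]$ and $\kappa_1=\cos(\pi/(n+2))$.

The first estimate follows from $1-\cos kt\le k^2(1-\cos t)$. For $1\le k\le n$, splitting the indices into residue classes modulo $k$ gives

$$
\kappa_k\le\cos\frac{\pi}{\lfloor n/k\rfloor+2}\le\cos\frac{\pi k}{3n}.
$$

By concavity, $\sin(\pi k/(3n))\ge(k/n)\sin(\pi/3)$. Since $\kappa_k=0$ for $k>n$, the second estimate follows. □

We write $K_n$ for convolution with this kernel.

**Lemma 2 (Comparison of levels).** *Let $y$ be a state of level $L$ for $f$, and let $z$ be a state of level $L'$ for $g$. Let $n\le\min\{L,L'\}$ be finite and $K=K_n$. If $g=f$, then*

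$$
\|y-z\|^2\le2\langle(I-K)f,y+z\rangle
\quad\text{and}\quad
\|y-z\|^2\le\sum_k(1-\kappa_k)\|\hat f_k\|^2. \tag{9}
$$

*If $g=Kf$, then*

$$
\|z-Ky\|^2\le\langle(I-K^2)f,y\rangle. \tag{10}
$$

*Proof.* Test the inequality for $y$ with $Kz$, test the inequality for $z$ with $Ky$, and add. The terms containing $M$ cancel, because $M$ is symmetric and $\partial_tK$ is skew-symmetric. The terms containing $\Psi$ have a nonnegative sum. Hence

$$
\|y\|^2+\|z\|^2-2(Ky,z)\le\langle f,y-Kz\rangle+\langle g,z-Ky\rangle .
$$

For $g=Kf$, the right-hand side equals $\langle(I-K^2)f,y\rangle$. The left-hand side is at least $\|z-Ky\|^2$, which proves (10).

For $g=f$, put $e=y-z$ and $w=y+z$. The inequality becomes

$$
((I+K)e,e)+((I-K)w,w)\le2\langle(I-K)f,w\rangle .
$$

Since $0\le\kappa_k\le1$, the first part of (9) follows. Young's inequality in each mode gives the second. □

**Proposition 1 (Robust state estimate).** *Every $f\in L^2(V^*)$ has a unique state $S_\infty f$ of level $\infty$, and $S_Nf\to S_\infty f$ in $L^2(V)$. In particular, $S_\infty$ is $1$-Lipschitz. If $f'\in L^2(V^*)$, then*

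$$
\|S_\infty f-S_Nf\|\le\frac{\pi}{\sqrt2\,(N+2)}\,\|f'\|. \tag{11}
$$

*Proof.* By (8) and (9), two states for $f$ of levels at least $n$ differ by at most $(5\mathcal E_n(f))^{1/2}$. This gives uniqueness and shows that $(S_Nf)$ is a Cauchy sequence. Its limit satisfies (5) because $\Psi$ is lower semicontinuous. Estimate (11) follows from (8) and (9) with $n=N$. □

### 3.2. Skewed averaging

Estimate (11) does not settle the control problem, since the derivative of a bounded control in $\mathcal U_N$ can be of size $N$. We need the smoothing effect of $M$.

In the linear case, [8, Lemma 1] obtains it from a test function with shifted phase. Applied to all modes at once, that shift is a Hilbert transform, which can increase $\Psi$. We replace it by an average.

For $u\in L^2(U)$ and $y=S_LBu$, at any level $L$, put

$$
R_n=\sum_k\min\{1,k^2/n^2\}\,\|\hat u_k\|\,\|B^*\hat y_k\|<\infty .
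$$

**Lemma 3 (Robust smoothing).** *Under (4), for every $n\ge1$,*

$$
\sum_{|k|\ge n}\|B^*\hat y_k\|^2\le10\,\gamma^2n^{-\theta}R_n .
$$

*Proof.* Consider the average

$$
v(t)=\int_0^\infty\Big[\frac23\,y\Big(t-\frac sn\Big)+\frac13\,y\Big(t+\frac{2s}n\Big)\Big]e^{-s}\,ds .
$$

With $\xi=k/n$, its coefficients are $\hat v_k=\mu_k\hat y_k$, where

$$
\mu_k=\frac{2}{3(1+i\xi)}+\frac1{3(1-2i\xi)}=1-\frac{2\xi^2}{1+2\xi^2-i\xi}.
$$

Since $k\mu_k$ is bounded, $v'\in L^2(V)$. For finite $L$, test (5) with $v$. For $L=\infty$, test with $K_pv$, use $\Psi(K_pv)\le\Psi(y)$, and let $p\to\infty$. In both cases,

$$
\langle Mv',y\rangle+(y,y-v)\le\langle Bu,y-v\rangle .
$$

A direct computation gives $|1-\mu_k|\le2\min\{1,\xi^2\}$ and

$$
\operatorname{Re}(ik\mu_k)=\frac{2n\xi^4}{1+5\xi^2+4\xi^4},\qquad
\operatorname{Re}(1-\mu_k)=\frac{2\xi^2+4\xi^4}{1+5\xi^2+4\xi^4}.
$$

Both real parts are nonnegative. For $|\xi|\ge1$ they are at least $n/5$ and $1/5$, respectively. Parseval's identity therefore yields

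$$
\sum_{|k|\ge n}\big(n|\hat y_k|_M^2+\|\hat y_k\|^2\big)\le10R_n .
$$

By (4) and Young's inequality, $\|B^*w\|^2\le\gamma^2n^{-\theta}(n|w|_M^2+\|w\|^2)$ for all $w\in V$. Apply this to the real and imaginary parts of $\hat y_k$. □

For the rest of this section, fix a finite $N\ge1$ and put

$$
\ell=\min\Big\{\frac1{1-\theta},\,1+\ln N\Big\},\qquad m(u)=\max_{1\le n\le N}n^\theta\mathcal E_n(u),
$$

where $\ell=1+\ln N$ for $\theta=1$.

**Lemma 4 (Summation over scales).** *Under (4), at every level $L$,*

$$
R_n\le40\,\gamma^2\ell^2\,m(u)\,n^{-2\theta}\qquad\text{for }1\le n\le N. \tag{12}
$$

*Proof.* Write $m=m(u)$ and $r=\max_{n\le N}n^{2\theta}R_n$. For $1\le p\le N$, the Cauchy–Schwarz inequality and Lemma 3 give

$$
Q_p:=\sum_{|k|\ge p}\|\hat u_k\|\,\|B^*\hat y_k\|
\le\big(\mathcal E_p(u)\cdot10\gamma^2p^{-\theta}R_p\big)^{1/2}
\le\gamma\sqrt{10mr}\;p^{-2\theta}.
$$

Summation by parts gives $R_n=n^{-2}\sum_{p=1}^n(2p-1)Q_p$. Hence

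$$
n^{2\theta}R_n\le2\gamma\sqrt{10mr}\,\sum_{p=1}^n\frac1p\Big(\frac pn\Big)^{2-2\theta}.
$$

The last sum is at most $1+\ln N$. For $\theta<1$ it is also at most $n^{\theta-1}\sum_{p\le n}p^{-\theta}\le1/(1-\theta)$. Thus $r\le2\gamma\ell\sqrt{10mr}$, which is (12). □

### 3.3. Convergence rate

Averaging a control lowers its cost by an amount that is quadratic in its oscillating part. By Lemma 4, the change of the state has a bound that is linear in $\sqrt{m(u)}$. The next lemma combines these two effects. Put $\Gamma=\ell\gamma\|C\|\rho$.

**Lemma 5 (Cost of averaging).** *Assume (4) and $[y_d]_\theta<\infty$. Let $L,L'\ge N$, and let $u\in\mathcal T_L(U)$ satisfy $\mathcal J_L(u)\le\frac32\rho^2$. Then, for $1\le n\le N$,*

$$
\min\{\mathcal J_{L'}(0),\mathcal J_{L'}(K_nu)\}+\frac{3\lambda}8\mathcal E_n(u)
\le\mathcal J_L(u)+n^{-\theta}\Big(\frac52[y_d]_\theta^2+60\,\Gamma\sqrt{m(u)}\Big). \tag{13}
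$$

*Proof.* Put $K=K_n$, $y=S_LBu$, $z=S_{L'}BKu$ and $g=Cy+Fu$. By (8) and (10), $\|z-Ky\|^2\le10R_n$. Lemma 4 then gives

$$
\delta:=\|C(z-Ky)\|\le20\,\ell\gamma\|C\|\sqrt{m(u)}\;n^{-\theta}. \tag{14}
$$

For $0\le\kappa\le1$ and vectors $a,b$, completing the square shows that

$$
\|\kappa a-b\|^2-\|a-b\|^2\le\frac{1-\kappa}{1+\kappa}\|b\|^2 .
$$

Applied in each mode, this yields

$$
\|Kg-y_d\|^2\le\|g-y_d\|^2+\sum_k(1-\kappa_k)\|\hat y_{d,k}\|^2. \tag{15}
$$

The sum is at most $\min\{\rho^2,5\mathcal E_n(y_d)\}$. In particular, $\|Kg-y_d\|\le2\rho$. By (8), we also have $\|Ku\|^2\le\|u\|^2-\frac34\mathcal E_n(u)$. Since $Cz+FKu=Kg+C(z-Ky)$, we obtain

$$
\mathcal J_{L'}(Ku)+\frac{3\lambda}8\mathcal E_n(u)\le\mathcal J_L(u)+\frac52\mathcal E_n(y_d)+2\rho\delta+\frac12\delta^2 .
$$

If $\delta\le\rho$, the last two terms sum to at most $3\rho\delta$. If $\delta>\rho$, we use instead $\mathcal J_{L'}(0)\le3\rho\delta$ and $\frac{3\lambda}8\mathcal E_n(u)\le\mathcal J_L(u)$. In both cases (13) follows from (14). □

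**Theorem 1 (Convergence rate).** *In the setting of Section 2, assume (4) and $[y_d]_\theta<\infty$. For $N\ge1$, put*

$$
\eta_N=\frac1{N^\theta}\Big([y_d]_\theta^2+\frac{\ell^2\gamma^2\|C\|^2}{\lambda}\,\|y_d\|^2\Big).
$$

*There is an absolute constant $c$ with the following properties.*

*(i) The optimal values satisfy $|j_N-j_\infty|\le c\,\eta_N$.*

*(ii) Let $\eta_N\le\|y_d\|^2$, and let $u\in\mathcal U_N$ satisfy*

$$
\mathcal J_N(u)\le\eta_N+\min\{\mathcal J_N(0),\mathcal J_N(K_1u),\dots,\mathcal J_N(K_Nu)\}.
$$

*Then $|\mathcal J_N(u)-\mathcal J_\infty(u)|\le c\,\eta_N$. In particular, $\mathcal J_N(u)\le j_N+\eta_N$ implies $\mathcal J_\infty(u)\le j_\infty+c\,\eta_N$.*

*Proof.* The case $\rho=0$ is trivial. Below, $c$ denotes absolute constants. Let $L\in\{N,\infty\}$ and $0\le\varepsilon\le\rho^2$, and suppose that $u\in\mathcal U_L$ satisfies

$$
\mathcal J_L(u)\le\varepsilon+\min\{\mathcal J_L(0),\mathcal J_L(K_1u),\dots,\mathcal J_L(K_Nu)\}. \tag{16}
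$$

Then Lemma 5 applies. Take $L'=L$, multiply (13) by $n^\theta$ and maximize over $n\le N$. With $m=m(u)$, this gives

$$
\frac{3\lambda}8\,m\le\varepsilon N^\theta+\frac52[y_d]_\theta^2+60\,\Gamma\sqrt m .
$$

Since $N^\theta\eta_N=[y_d]_\theta^2+\Gamma^2/\lambda$, Young's inequality yields

$$
\lambda m+\Gamma\sqrt m\le c\,N^\theta(\varepsilon+\eta_N). \tag{17}
$$

To prove (i), let $\varepsilon>0$ and choose $u\in\mathcal U_L$ with $\mathcal J_L(u)\le j_L+\varepsilon$. The controls $0$ and $K_nu$, $n\le N$, are admissible at both levels, so (16) holds. Apply (13) with $n=N$ and with $L'$ equal to the other level. By (17),

$$
j_{L'}\le j_L+c(\varepsilon+\eta_N).
$$

Now let $\varepsilon\to0$ and use both choices of $L$.

To prove (ii), use (17) with $L=N$ and $\varepsilon=\eta_N$. Let $y=S_NBu$ and $z=S_\infty Bu$. The first part of (9), together with (8) and Lemma 4 at both levels, gives

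$$
\|y-z\|^2\le800\,\gamma^2\ell^2m\,N^{-2\theta}.
$$

Hence $\delta=\|C(y-z)\|$ satisfies $\rho\delta\le c\eta_N$, and so $\delta^2\le c\eta_N^2/\rho^2\le c\eta_N$. Since $\mathcal J_N(u)\le\frac32\rho^2$,

$$
|\mathcal J_N(u)-\mathcal J_\infty(u)|\le\sqrt3\,\rho\delta+\tfrac12\delta^2\le c\eta_N .
$$

The last assertion now follows from (i). □

The hypothesis on $u$ in (ii) involves only finitely many evaluations of the discrete cost. It can therefore be checked for a computed control without knowing that the control is globally optimal.

**Corollary 1 (Existence and convergence of controls).** *Assume in addition that $\theta>0$ and that $B$ is compact. Then $\mathcal J_\infty$ attains its infimum on $\mathcal U_\infty$. Every sequence $u_N\in\mathcal U_N$ with $\mathcal J_N(u_N)\le j_N+\eta_N$ has a subsequence converging in $L^2(U)$ to a global minimizer.*

*Proof.* We may assume $\rho>0$. Since $\eta_N\to0$, Theorem 1(ii) reduces both claims to the study of a minimizing sequence $(u^i)$ for $\mathcal J_\infty$. A subsequence converges weakly to some $u\in\mathcal U_\infty$. For each $N$, estimate (17) with $L=\infty$ gives

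$$
\limsup_{i\to\infty}\sum_{|k|\ge N}\|\hat u^i_k\|^2\le c\,\eta_N/\lambda .
$$

Each $B\hat u_k^i$ converges strongly. Hence $Bu^i\to Bu$ in $L^2(V^*)$, and the states converge strongly. By weak lower semicontinuity of both terms in (6), $u$ is optimal and $\|u^i\|\to\|u\|$. Thus $u^i\to u$. □

## 4. Applications

In Subsections 4.1 and 4.2 we have $\|C\|\le1$ for $D=\nabla$. For $D=\mathrm{Id}$, the norm $\|C\|$ is bounded by the Friedrichs constant of $\Omega$.

### 4.1. Control inside the conductor

Suppose that $\sigma\ge\sigma_0>0$ on $\Omega_2$. Then

$$
\|B^*v\|^2\le\|v\|^2_{L^2(\Omega_2)}\le(\omega\sigma_0)^{-1}|v|_M^2,
$$

so (4) holds with $\theta=1$. Theorem 1 gives the following estimate.

**Corollary 2.** *If $\sigma\ge\sigma_0>0$ on $\Omega_2$, then (1)–(3) satisfies, with an absolute constant $c$,*

$$
|j_N-j_\infty|\le\frac cN\Big([y_d]_1^2+\frac{(1+\ln N)^2\|C\|^2}{\lambda\,\omega\sigma_0}\|y_d\|^2\Big).
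$$

The same bound holds when $V$ and $U$ are conforming finite element spaces, on any mesh. In that case $j_\infty$ is the value of the problem discretized in space only. One may also add to $\psi$ the indicator function of a closed convex set containing zero, such as a time-independent obstacle constraint.

**Remark 1 (Three-dimensional eddy currents).** For the regularized curl–curl equation, take $V=H_0(\operatorname{curl})$ with $\|v\|^2=\|\operatorname{curl}v\|_{L^2}^2+\varepsilon\|v\|_{L^2}^2$, and replace $\nabla$ by $\operatorname{curl}$ in $\psi$. If $\operatorname{curl}y$ is observed, then $\|C\|\le1$. Corollary 2 therefore holds uniformly in $\varepsilon>0$, without a Friedrichs inequality.

### 4.2. Control in the air

Let $\Omega_c$ be a Lipschitz domain with $\overline{\Omega_c}\subset\Omega$, and put $\Omega_a=\Omega\setminus\overline{\Omega_c}$. Assume that

$$
\sigma\ge\sigma_0>0\ \text{ in }\Omega_c,\qquad \sigma=0\ \text{ and }\ \nu=\nu_0\ \text{ in }\Omega_a, \tag{18}
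$$

with a constant $\nu_0\ge1$.

**Corollary 3.** *Under (18), for arbitrary $\Omega_1$ and $\Omega_2$, problem (1)–(3) satisfies*

$$
|j_N-j_\infty|\le\frac c{\sqrt N}\Big([y_d]_{1/2}^2+\frac{\|y_d\|^2}{\lambda\sqrt{\omega\sigma_0}}\Big),
$$

*where $c$ depends only on $\Omega$ and $\Omega_c$.*

*Proof.* Move the quadratic energy of the air from $\psi$ into the norm, so that

$$
\|v\|^2=\int_{\Omega_c}|\nabla v|^2+\nu_0\int_{\Omega_a}|\nabla v|^2 .
$$

This changes neither the states of finite level nor their limit. Let $V_0$ consist of the functions in $H_0^1(\Omega)$ that vanish on $\Omega_c$, and let $V_1$ be its orthogonal complement. Functions in $V_1$ are harmonic in $\Omega_a$.

Both $M$ and $\psi$ depend only on the component in $V_1$, so (5) splits. For $u\in\mathcal U_L$, the component of the state in $V_0$ is $Gu(t)$, where $(Gu,v)=\langle Bu,v\rangle$ for all $v\in V_0$. We obtain a problem of the form (6) with $V=V_1$ and $Fu=(DGu)|_{\Omega_1}$.

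It remains to verify (4) on $V_1$. On a bounded Lipschitz domain, every $w\in H^1_0$ with $\Delta w\in L^2$ has a normal derivative whose $L^2$ norm on the boundary is at most $c\|\Delta w\|_{L^2}$ [11, Theorem 4.24]. Given $v\in V_1$, solve $-\Delta w=v$ in $H_0^1(\Omega_a)$. Green's formula then gives

$$
\|v\|_{L^2(\Omega_a)}\le c\|v\|_{L^2(\partial\Omega_c)} .
$$

Combining this with the trace inequality $\|v\|^2_{L^2(\partial\Omega_c)}\le c\|v\|_{L^2(\Omega_c)}\|v\|_{H^1(\Omega_c)}$ from [6, Theorem 1.5.1.10], we find

$$
\|B^*v\|^2\le\|v\|_{L^2(\Omega)}^2\le c\,(\omega\sigma_0)^{-1/2}\,|v|_M\|v\| .
$$

Now apply Theorem 1 with $\theta=1/2$. □

The factor $(N\omega\sigma_0)^{-1/2}$ scales like the skin depth of the highest retained harmonic.

### 4.3. Control and state constraints

**Remark 2 (Finitely many constraints).** Theorem 1(i) remains true if the discrete constraint $u(t)\in U_{ad}$ is imposed only at $p\ge2N+1$ equally spaced times $t_i$. The corresponding quadrature rule is exact up to degree $2N$. Hence, for $u\in\mathcal T_N(U)$ and $n\le N$, every value $K_nu(t)$ is a convex combination of the samples $u(t_i)$. Thus $K_nu\in\mathcal U_N$, which is all that the proof uses.

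For a linear state equation we can also impose state constraints, and the bound becomes independent of $\lambda$, $M$ and $B$.

**Proposition 2 (Linear state equation).** *Let $\psi$ be a bounded nonnegative quadratic form, and let $y_d'\in L^2(Z)$. At both levels, add the constraint $y(t)\in Y_{ad}$, where $Y_{ad}\subset V$ is closed, convex and contains zero. Then the optimal controls $u_L$ and observations $g_L=CS_LBu_L+Fu_L$ satisfy*

$$
\|g_N-g_\infty\|^2+\lambda\|u_N-u_\infty\|^2\le2(j_N-j_\infty)\le\frac{\pi^2\|y_d'\|^2}{2(N+2)^2}.
$$

*Proof.* Both problems are strongly convex and have unique minimizers. The operator $S_\infty$ acts mode by mode, so it commutes with $K_N$ and agrees with $S_N$ on $\mathcal T_N(V^*)$. Thus $u_N$ is feasible for the continuous problem. Expanding the quadratic cost at $u_\infty$ gives the first inequality. Conversely, $K_Nu_\infty$ is feasible at level $N$ and has observation $K_Ng_\infty$. The second inequality follows from (15) and (8). □

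## 5. Lower bounds

### 5.1. Sharpness of the rate

**Theorem 2 (Lower bound).** *Let $\theta\in[0,1]$, $N\ge1$ and $\gamma,\lambda>0$ with $\gamma^2\le\lambda N^\theta$. There is a problem satisfying (4), with $V=U=Z=U_{ad}=\mathbb R$, $C=1$, $F=0$, $y_d=1$ and $\psi\in C^{1,1}$, $1\le\psi''\le4$, such that*

$$
j_\infty-j_N\ge40^{-5}\,\frac{\gamma^2}{\lambda N^\theta}.
$$

For these data $\eta_N=\ell^2\gamma^2/(\lambda N^\theta)$. Hence the dependence of Theorem 1 on $N$, $\gamma$ and $\lambda$ is optimal up to the factor $\ell^2$, which is bounded for each fixed $\theta<1$.

*Proof.* We first construct the material law. Let $0<q\le1$ and $b=1/20$, and consider the concave function

$$
A_*(Y)=\sqrt{2Y-qY^2-b}.
$$

On $[b,2b]$ we have $0<A_*\le0.4$ and

$$
2\le A_*'=\frac{1-qY}{A_*}\le5,\qquad A_*''=-\frac{q+(A_*')^2}{A_*}\le-10 .
$$

The tangent at $b$ passes through the origin. Let $A=A_*$ on $[b,2b]$, continue it to $[0,\infty)$ by the tangents at the two endpoints, and extend it as an odd function. Then $A\in C^{1,1}$ and $2\le A'\le5$. By concavity, $A\ge A_*$ wherever $A_*$ is defined. Therefore

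$$
A(Y)^2-2Y+qY^2\ge-b\quad\text{on }\mathbb R,\quad\text{with equality on }[b,2b]. \tag{19}
$$

Put $\delta=1/40$. Take $M=s$ with $0\le sN\le\delta$, $B=\sqrt{\lambda q}$, and $\psi'(y)=qA(y/q)-y$. Let $P_L$ be the orthogonal projection onto $\mathcal T_L$. In the variable $Y=y/q$, the state equation of level $L$ reads

$$
Bu=q\big(sY'+P_LA(Y)\big).
$$

Terms containing $s$ are omitted if $s=0$. Since $(Y',A(Y))=0$, the cost is

$$
\mathcal J_L(u)=\frac12+\frac q2\Big[\frac1{2\pi}\int_0^{2\pi}\big(A(Y)^2-2Y+qY^2\big)dt+s^2\|Y'\|^2-\|(I-P_L)A(Y)\|^2\Big]. \tag{20}
$$

For $L=\infty$ the last term vanishes, so (19) gives $j_\infty\ge(1-qb)/2$.

For $L=N$, choose the control whose state is $Y=3\delta+\delta\cos Nt$. This function takes values in $[b,2b]$, and $s^2\|Y'\|^2\le\delta^4/2$. Two integrations by parts show that the coefficient of $\cos2Nt$ in $A(Y)$ equals

$$
\frac{\delta^2}{3\pi}\int_0^{2\pi}A''(3\delta+\delta\cos t)\sin^4t\,dt\le-\frac52\delta^2 .
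$$

Hence $\|(I-P_N)A(Y)\|^2\ge\frac{25}8\delta^4$, and (20) yields

$$
j_\infty-j_N\ge q\,\delta^4. \tag{21}
$$

Finally, choose $s=\delta/N$ and $q=\gamma^2s^\theta/\lambda\le1$. Then (4) holds with equality, and (21) proves the claim. □

The last term in (20) explains the error. The nonlinearity generates harmonics above $N$. The true problem charges for the control needed to balance them, while the discrete problem does not.

### 5.2. Failure of convergence

For $\theta=0$, the gap occurs in a single problem of the form (1)–(2).

**Theorem 3 (Nonconvergence).** *Let $\Omega=(0,2)$, $\Omega_1=(0,1)$, $\Omega_2=(1,2)$, $\sigma=0$, $D=\mathrm{Id}$, $y_d(x,t)=x$ and $\lambda=1/9$, with no control bounds. There is a reluctivity for which $s\mapsto\nu(x,s)s$ is of class $C^{1,1}$ with slope in $[1,4]$, and*

$$
j_N\le j_\infty-\tfrac13\,40^{-4}\qquad\text{for every finite }N\ge1 .
$$

*Proof.* Take $A$ as above with $q=1$. Set $\nu(x,s)s=A(s)-s$ on $\Omega_1$ and $\nu=1$ on $\Omega_2$. Let $y$ be the state of level $L$ for a control $u\in\mathcal U_L$.

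On $\Omega_1$ the flux $P_LA(y_x)-y_x$ is independent of $x$. The map $p\mapsto P_LA(p)-p$ is strongly monotone on $\mathcal T_L(\mathbb R)$, hence injective. It follows that $y(x,t)=p(t)x$ on $\Omega_1$.

On $\Omega_2$ we have $-y_{xx}=u$, $y(1)=p$ and $y_x(1+)=P_LA(p)-p$. The condition $y(2)=0$ becomes

$$
P_LA(p)=\int_1^2(2-x)\,u(x,\cdot)\,dx .
$$

For given $p\in\mathcal T_L(\mathbb R)$, the control of least norm is $u=3(2-x)P_LA(p)$. Its total cost is

$$
\tfrac13\Big(\tfrac12\|p-1\|^2+\tfrac12\|P_LA(p)\|^2\Big).
$$

This is one third of the scalar cost with $q=1$ and $s=0$. Estimate (21) applies for every $N$. □

Convergence is restored if the state receives sufficiently many more harmonics than the control.

**Proposition 3 (Two truncation levels).** *For any problem of Section 2, let $j_{n,L}=\inf_{\mathcal U_n}\mathcal J_L$. Then $j_{n,N}\to j_\infty$ whenever $n\to\infty$ and $n/N\to0$.*

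*Proof.* Only controls with $\lambda\|u\|^2\le\rho^2$ matter. For $u\in\mathcal U_n$, estimate (11) gives

$$
\|S_NBu-S_\infty Bu\|\le3\,\frac nN\,\|B\|\,\|u\| .
$$

Hence $j_{n,N}-j_{n,\infty}\to0$. Moreover, $K_nu\to u$ for every $u\in\mathcal U_\infty$, and $\mathcal J_\infty$ is continuous. Therefore $j_{n,\infty}\to j_\infty$. □

## 6. Conclusion and Outlook

**Summary and conclusion.** For strongly convex energies and sufficiently regular targets, the worst-case accuracy of multiharmonic optimal control is determined by the coupling condition (4). Neither the smoothness nor the largest slope of the material law enters the estimate. If the control and the nonlinear material both lie outside the conductor, equal truncation of state and control can give a wrong optimal value for every $N$. Proposition 3 removes this defect.

**Outlook.** We do not know whether the logarithm at $\theta=1$ is necessary. Theorem 2 concerns the whole class defined by (4), so a fixed geometry and material law may give faster convergence. State constraints are covered only for linear state equations. We have not analyzed the spatial discretization error, quadrature of the nonlinear term, or solvers for the coupled discrete problem. For the last of these, the preconditioners of [8] are a natural starting point.
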